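# Polynomial-Time Reinforcement Learning with Once-per-Episode Labels and Ranked Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic reinforcement learning (RL) in which the learner sees one binary label per episode and can also have its own trajectories ranked. The probability of success is an unknown nondecreasing function of an unknown additive score. The per-step scores are arbitrary real numbers, the link may be flat or discontinuous, and the dynamics are unknown. We give a polynomial-time algorithm whose regret over $N$ episodes is $\widetilde O(\mathrm{poly}(S,A,H)\,N^{2/3})$, and we show that the exponent $2/3$ is optimal. Without rankings, learning takes exponentially many episodes in the horizon, even for the logistic link. The same method finds a von Neumann winner from noisy trajectory duels in polynomial time, with no dependence on the scale of the rewards or on the slope of the preference model.

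## 1 Introduction

Many sequential tasks are judged only when they are over: a program passes its tests, or an assembled part works. An evaluator who cannot grade single actions can often do two things. She can say whether an attempt succeeded, and she can say which of two attempts was better, even when both failed.

Chatterji, Pacchiano, Bartlett and Jordan [CPBJ21] developed a theory for the first kind of feedback, with labels drawn from a logistic model. They obtained $\sqrt N$ regret with an algorithm that is not known to be efficient. They obtained $N^{2/3}$ regret efficiently when the features are sum-decomposable and the MDP is explorable. Both bounds grow with $\kappa$, the inverse of the smallest slope of the link. When each step contributes a constant to the score, $\kappa$ is exponential in the horizon $H$. Their paper ends with two questions: can one handle reward models beyond the logistic one, and do ranked trajectories allow faster learning?

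We answer the second question, and our answer also gives a broad answer to the first. With rankings, *every* monotone function of an additive score can be learned in polynomial time, with regret $\widetilde O(\mathrm{poly}(S,A,H)N^{2/3})$ (Theorem 3.1). Neither the regret nor the running time depends on $\kappa$, a norm bound, a margin or an explorability constant. The class includes deterministic pass/fail criteria, for which $\kappa=\infty$. Both kinds of feedback are needed, and the exponent of $N$ cannot be improved (Theorem 3.2). Our polynomial has high degree, so the result concerns tractability rather than practical rates.

The same slope constant limits the theory of preference-based RL [SPL23, ZUSL23, WLJ23]. Our method removes it for the von Neumann winner, a policy that no other policy beats more than half the time. We find such a policy, to any accuracy, in polynomial time from duels alone. The unknown preference model can be Bradley–Terry or Thurstone at any temperature, or noiseless (Theorem 3.3).

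The closest techniques come from outside RL. Kane et al. [KLMZ17] showed that comparisons give exponential savings in active learning of halfspaces, because a sorted sample implies many other labels. Cohen-Addad et al. [C+25] used this idea for combinatorial optimization. They reduced optimization to finding a conic certificate for a guessed weight vector, and our outer loop follows their scheme. In both works the learner picks the points to compare. In a stochastic MDP it cannot: it may never see a trajectory twice, and its certificate must cover all history-dependent policies. Our main technical contribution is a polynomial-time construction of such a certificate from sampled trajectories.

Section 2 sets up the problem, and Section 3 gives the algorithms and theorems. Sections 4 and 5 discuss other work and open problems. Complete proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

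We write $(x)_+=\max\{x,0\}$. For a bounded $f:\mathbb R\to\mathbb R$, let $f^\uparrow(x)=\sup_{x'\le x}f(x')$. The map $f\mapsto f^\uparrow$ fixes nondecreasing functions and does not increase sup-norm distances. Total variation distance is denoted $\mathrm{TV}$, and $\widetilde O$ hides logarithmic factors.

### 2.2 The Setting

The MDP has $S$ states, $A\ge2$ actions, horizon $H$, a fixed initial state and an unknown transition law $\mathbb P(\cdot\mid s,a)$. A random initial state can be modelled by one extra step. A trajectory is $\tau=(s_1,a_1,\dots,s_H,a_H)$, and $\Gamma$ is the set of all $(SA)^H$ such sequences. Policies may be randomized and history-dependent. We write $\mathbb P^\pi$ and $\mathbb E_\pi$ for the law of $\tau$ under $\pi$ and its expectation.

**Assumption 2.1 (Monotone model).** There are unknown real numbers $w_h(s,a)$ and an unknown nondecreasing $g:\mathbb R\to[0,1]$ with the following property. Given $\tau$ and the past, the label of $\tau$ is Bernoulli with mean $g(u(\tau))$, where
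$$u(\tau)=\sum_{h=1}^H w_h(s_h,a_h).$$

This contains the logistic model of [CPBJ21] with any sum-decomposable features, and the learner need not know those features.

**Assumption 2.2 (Ranker with resolution $\eta\ge0$).** The learner may submit any two trajectories that it has generated. The ranker either declares one of them better or abstains. It declares $\tau\succ\tau'$ only if $u(\tau)>u(\tau')$, and it always does so if $u(\tau)>u(\tau')+\eta$.

The case $\eta=0$ is exact ranking. The learner does not know $\eta$.

Let $V^\pi=\mathbb E_\pi\, g(u(\tau))$ and $V_\star=\max_\pi V^\pi$. If $\pi^{(n)}$ is played in episode $n$, the regret is
$$\mathcal R(N)=\sum_{n=1}^N\big(V_\star-V^{\pi^{(n)}}\big).$$

## 3 Algorithms that Use Ranked Trajectories

Fix $\delta\in(0,1)$ and set
$$D=SAH+1,\qquad J=700D^6,\qquad \Lambda=(4D)^8,\qquad \iota=\Big\lceil\log\frac{20N^2(|\Gamma|+1)^2}{\delta}\Big\rceil .$$
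Let $\phi(\tau)\in\{0,1\}^D$ be the indicator vector of the triples $(h,s_h,a_h)$, with last coordinate zero. The learner first estimates a model $\widehat{\mathbb P}$ of the dynamics. We write $\widehat{\mathbb E}_\pi$ for expectations in that model.

**Guesses.** Learning proceeds in *stages*. Each stage uses a fixed guess $\hat u(\tau)=\sum_h\hat u_h(s_h,a_h)$ with integer coefficients. Every new trajectory is compared with the earlier ones of its stage. A *violation* is an answer $\tau\succ\tau'$ with $\hat u(\tau)\le\hat u(\tau')$, and it ends the stage at once. Until then, all trajectories observed in the stage satisfy
$$\hat u(\tau)\le\hat u(\tau')\ \Longrightarrow\ u(\tau)\le u(\tau')+\eta. \tag{1}$$
When $\eta=0$, it is enough to compare each new trajectory with its two neighbours in the list sorted by $\hat u$.

**An optimistic estimate of the link.** Take a batch of $K^2$ trajectories and sort it by increasing $\hat u$, breaking ties by arrival. Split it into $K$ consecutive blocks of size $K$. Let $x_k$ be the smallest value of $\hat u$ in block $k$, and let $\bar y_k$ be the average label of that block. With $x_{K+1}=\infty$ and $\bar y_{K+1}=1$, define
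$$\hat f(x)=\bar y_{k(x)},\qquad k(x)=\min\{k:x_k\ge x\}. \tag{2}$$
Thus each score receives the success rate of the first block lying entirely at or above it.

**Soft policies.** For a nondecreasing $R:\mathbb R\to\mathbb R$, let $W_{H+1}(s,x)=R(x)$ and
$$Q_h(s,a,x)=\sum_{s'}\widehat{\mathbb P}(s'\mid s,a)\,W_{h+1}\big(s',x+\hat u_h(s,a)\big),\qquad W_h(s,x)=\log\frac1A\sum_a e^{Q_h(s,a,x)}.$$
The *soft policy for $R$* plays $a$ with probability proportional to $e^{Q_h(s,a,x)}$, where $x$ is the guessed score accumulated so far.

### 3.1 Learning from Labels and Rankings

The basic unit is an epoch. It learns as though the guess were correct, and then checks that the guess hides no better policy.

> **Algorithm 1: Epoch$(K,\gamma)$**, for $\gamma\in(0,1]$. Set $\beta=\gamma/(8\iota H)$ and $G_0=0$.
>
> 1. For $t=1,\dots,K$: let $\pi_t$ be the soft policy for $\beta G_{t-1}$, with its $Q$-values computed to within $\beta$. Play $\pi_t$ for a batch of $K^2$ episodes. Form $\hat f_t$ by (2), and set $G_t=(\hat f_1+\dots+\hat f_t)^\uparrow$.
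> 2. Let $\psi=G_K/K$. Use Lemma A.2 to build a small automaton that computes a function $\tilde u\ge\hat u$ with $\max_\pi\widehat{\mathbb E}_\pi\psi(\tilde u)\le\max_\pi\widehat{\mathbb E}_\pi\psi(\hat u)+1/K$.
> 3. For $k=0,\dots,K-1$: the set $\{x:\psi(x)\le k/K\}$ is either empty or equal to $(-\infty,\hat u(\bar\tau_k)]$ for some trajectory $\bar\tau_k$ of Step 1. In the second case run $\mathsf{Certify}(F_k,\bar\tau_k)$ with $F_k=\{\tau:\psi(\tilde u(\tau))\le k/K\}$.

The claim in Step 3 holds because $\psi$ is nondecreasing and left-continuous, jumps only at block minima, and equals $1$ above all of them. The procedure $\mathsf{Certify}(F,\bar\tau)$ is given in Appendix B. Unless it meets a violation, it establishes that no policy has a substantial chance of producing a trajectory in $F$ that is truly better than $\bar\tau$.

The guesses come from a cutting-plane method, described in Appendix A.3. It maintains a basis of $\mathbb R^D$, and $\ell_0(v)$ denotes the sum of the coordinates of $v$ in that basis.

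> **Algorithm 2: Learning from labels and rankings.** Halt when $N$ episodes have been played.
>
> 1. Set $\bar K=\lfloor2N^{1/3}\rfloor$. Estimate $\widehat{\mathbb P}$ to accuracy $\varepsilon_0=1/(9DJ\bar K)$ by Lemma A.1. Start from the initial basis (4).
> 2. Begin a stage. Let $\hat u(\tau)$ be $\ell_0(\phi(\tau))$, multiplied by a positive integer that clears denominators.
> 3. Run Epoch$(K,1)$ for $K=1,2,4,\dots$ until a violation $\tau\succ\tau'$ occurs.
> 4. Cut the basis with $\phi(\tau)-\phi(\tau')$, and return to Step 2.

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold, and that*
$$g(x+\Lambda\eta)-g(x)\le\tfrac12N^{-1/3}\quad\text{for all }x. \tag{3}$$
*Then Algorithm 2 runs in time $\mathrm{poly}(S,A,H,N,\log(1/\delta))$, and with probability at least $1-\delta$,*
$$\mathcal R(N)=O\big(D^{19}\iota\,N^{2/3}\big)=\widetilde O\big((SAH)^{20}N^{2/3}\big).$$

With exact rankings, (3) holds for every $g$, and two comparisons per episode suffice. The theorem also covers logistic labels with noisy Bradley–Terry comparisons. In that case polynomially many repetitions of each comparison simulate, with high probability, a ranker satisfying (3); see Lemma E.1. The theorem is proved in Appendix C.

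**Proof sketch.** Only the order of the scores matters to the ranker. That order is also induced by weights with polynomially many bits, so there are at most $J$ stages.

Within a stage, the optimism of (2) telescopes over the blocks and averages to $O(1/K)$. Exponential weights on these estimates therefore loses $\widetilde O(\mathrm{poly}(H)/K)$ per episode over $K^3$ episodes, which gives the rate $N^{2/3}$.

The difficulty is that a guess can order every sample correctly and still undervalue trajectories that were never sampled. To exclude this, we sweep downwards from $\bar\tau$ and maintain a cone of score differences known to be positive. Each new sample increases the determinant of the cone's generators, so the sweep is short. Finding the next sample means planning against two additive scores at once, which in general contains subset sum. Here, however, each auxiliary score is either negative with noticeable probability, which yields a cut, or is essentially a sum of nonnegative terms. A small automaton can approximate such a sum.

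### 3.2 Lower Bounds

**Theorem 3.2.** *The following bounds hold for every learner, even with known dynamics and $A=2$.*

*(a) Without rankings, some instance with the known logistic link, $S=1$ and $w_h\in\{0,-1\}$ has $\mathbb E\mathcal R(N)\ge\frac14\min\{N,\lfloor1.4^H/4\rfloor\}$.*

*(b) With labels and exact rankings, for every $N\ge2$ some instance with $S,H=O(\log N)$ has $\mathbb E\mathcal R(N)\ge N^{2/3}/128$.*

*(c) With exact rankings but no labels, some instance with $S=3$ and $H=2$ has $\mathbb E\mathcal R(N)\ge N/7$.*

By (a) and Theorem 3.1, rankings reduce the worst-case number of episodes needed in the logistic model from exponential to polynomial. By (b), no bound of the form $\mathrm{poly}(S,A,H)N^{2/3-c}$ with $c>0$ holds for all monotone links. The proof is in Appendix D.

### 3.3 Learning from Duels Alone

Now suppose that there are no labels and no ranker. The learner may instead stage a *duel* between any two trajectories that it has generated. Trajectory $\tau$ beats $\tau'$ with probability $\sigma(u(\tau)-u(\tau'))$, independently across duels.

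**Theorem 3.3.** *Let $u$ be an unknown additive score. Let $\sigma:\mathbb R\to[0,1]$ be an unknown nondecreasing function that is concave on $[0,\infty)$ and satisfies $\sigma(x)+\sigma(-x)=1$. For all $\varepsilon,\delta\in(0,1)$ there is an algorithm with the following guarantee. With probability at least $1-\delta$, it uses $\mathrm{poly}(S,A,H,1/\varepsilon,\log(1/\delta))$ episodes, duels and time, and it returns a mixture of policies $\hat\pi$ with*
$$\max_\pi\ \mathbb E_{\tau\sim\mathbb P^\pi,\ \tau'\sim\mathbb P^{\hat\pi}}\ \sigma\big(u(\tau)-u(\tau')\big)\le\tfrac12+\varepsilon .$$

The hypothesis holds for the Bradley–Terry and Thurstone models, for noiseless duels, and for duels flipped with a fixed probability below $1/2$. The polynomial is the same for all of them. The proof is in Appendix E.

## 4 Additional Related Work

When the sum of the rewards is observed, trajectory feedback is tractable in tabular MDPs [EMM21]; see [CJRX25] for function approximation. For binary feedback and the expected-return objective, exponential lower bounds appear in [D+25, L+26]. Theorem 3.2(a) is a simple relative of those results and of the lower bound for logistic bandits in [DMV19]. Theorem 3.2(b) embeds the equal-revenue construction of [KL03] in a small MDP. Unknown links have been studied in single-index bandits [DBG26], and rankings have been combined with labels in regression [XBSD18].

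For Bradley–Terry feedback, the exponential dependence on the reward range has been made polynomial in the prompt–response model [CCSZ25]; see also [BAC26] for bandits. These learners choose the objects that are compared. Von Neumann winners were introduced to dueling bandits in [D+15] and underlie Nash learning from human feedback [M+23]. Wang, Liu and Jin [WLJ23] learn them in MDPs. For preferences over whole trajectories they use optimistic maximum likelihood, with an eluder-dimension bound and no polynomial-time guarantee. Our use of the win rate against the current policy as a reward follows the self-play approach of [S+24].

We use several other known tools. Lemma A.1 is a version of adaptive reward-free exploration [K+21]. Lemma A.2 combines the compression of monotone value functions [H+09] with the sandwiching of monotone branching programs [MZ13]. Soft policies are from [ZBD10], and their analysis is the be-the-leader argument [KV05]. Our cut is a conic form of the simplex cutting-plane method of [YL82].

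## 5 Discussion

Rankings let the learner extract information from failed episodes, and labels tell it how much each rank is worth. Together they make every monotone additive model tractable in a finite MDP. Several questions remain. The optimal dependence on $S$, $A$ and $H$ is open, and we have not tried to reduce ours. For a known logistic link, we do not know whether a polynomial-time, scale-free $\sqrt N$ bound is possible. Our treatment of noisy comparisons relies on independent repetitions. Finally, our automata use both the finite state space and the additivity of the score.

## A Technical Lemmas

### A.1 Estimating the Dynamics

**Lemma A.1.** *Let $\varepsilon_0\in(0,1)$. There is a polynomial-time procedure with the following property, with probability at least $1-2\delta/5$. It plays $O(H^4S^2A\iota/\varepsilon_0^2)$ episodes and, unless the $N$ episodes run out first, returns $\widehat{\mathbb P}$ with $\max_\pi\mathrm{TV}(\mathbb P^\pi,\widehat{\mathbb P}^\pi)\le\varepsilon_0$.*

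*Proof.* Let $\widehat{\mathbb P}$ be the empirical law, taken to be uniform at unvisited pairs. Let $n(s,a)$ be the number of observed transitions from $(s,a)$, and define
$$\xi(s,a)=\min\Big\{1,\sqrt{(S+\iota)/n(s,a)}\Big\},\qquad \Xi(\tau)=\sum_{h<H}\xi(s_h,a_h).$$
Before each episode, compute a policy maximizing $\widehat{\mathbb E}_\pi\Xi$. Stop if the maximum is at most $\varepsilon_0$, and otherwise play that policy.

Apply Hoeffding's inequality with a union bound over pairs, counts and sets of states. With probability $1-\delta/5$, each estimated transition law is within $\xi(s,a)$ of the truth in total variation at all times. Coupling the two processes step by step then gives, for every $\pi$,
$$\mathrm{TV}(\mathbb P^\pi,\widehat{\mathbb P}^\pi)\le\min\{\mathbb E_\pi\Xi,\ \widehat{\mathbb E}_\pi\Xi\}.$$
This proves the accuracy claim. It also gives $\widehat{\mathbb E}_\pi\Xi\le(H+1)\mathbb E_\pi\Xi$, so every policy played has $\mathbb E_\pi\Xi>\varepsilon_0/(H+1)$.

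For $j>2H$, the $j$th visit to a pair contributes at most $\sqrt{2(S+\iota)/j}$ to $\Xi$. Sum over visits and apply Azuma's inequality. With probability $1-\delta/5$, the number $n$ of episodes played satisfies
$$\frac{n\varepsilon_0}{H+1}\le2HSA+2\sqrt{2(S+\iota)SAHn}+H\sqrt{2n\iota}.$$
Solving for $n$ completes the proof. ∎

### A.2 Planning with Monotone Payoffs

A *score* is a function $z(\tau)=\sum_hz_h(s_h,a_h)$ with known rational coefficients. Every rational affine function of $\phi(\tau)$ is a score. A *tracker* is a deterministic finite automaton that reads the pairs $(s_h,a_h)$ in order. A function or event is *tracked* if it is determined by the final state of a given tracker.

**Lemma A.2.** *Let $q(\tau)$ be the final state of a tracker, and let $z$ be a score. Let $R(q,x)\in[0,1]$ be an explicitly given step function of $x$, nondecreasing for each $q$. Let $\zeta,\alpha\in(0,1]$ and $M\ge1$. In time polynomial in the input length, $1/\zeta$ and $M/\alpha$, one can compute a number $v$, a policy $\pi$ and tracked functions $\tilde z\ge z$ and $d$ such that*

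*(i) $\max_{\pi'}\widehat{\mathbb E}_{\pi'}R(q,\tilde z)\le v\le\widehat{\mathbb E}_\pi R(q,z)+\zeta$;*

*(ii) $\min\{|\tilde z-z|,M\}-\alpha\le d\le|\tilde z-z|$ on every trajectory.*

*If $R$ is nonincreasing in $x$, the same holds with $\tilde z\le z$.*

*Proof.* Rescale $z$, together with $M$, $\alpha$ and the argument of $R$, so that the $z_h$ are integers in $[-Z,Z]$. Let $I_h$ be the set of integers of absolute value at most $(h-1)Z$. Put $U_{H+1}(s,q,x)=R(q,x)$. For $x\in I_h$, let $U_h(s,q,x)$ be
$$\max_a\sum_{s'}\widehat{\mathbb P}(s'\mid s,a)\,U_{h+1}\big(s',q',x+z_h(s,a)\big)$$
rounded up to a multiple of $\zeta/H$. Here $q'$ is the tracker's state after reading $(s,a)$.

For $h\le H$, each $U_h(s,q,\cdot)$ is nondecreasing and takes $O(H/\zeta)$ values. Its breakpoints can therefore be found by bisection in polynomial time. Let $v=U_1(s_1,q_1,0)$, where $q_1$ is the tracker's initial state. The greedy policy $\pi$ loses at most $\zeta/H$ per step, which gives the second inequality in (i).

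Define a new tracker as follows. It runs the old tracker and starts with $x_1=0$. At step $h$ it raises $x_h$ to the largest $x_h^+\in I_h$ with the same value of $U_h(s_h,q_h,\cdot)$. It then sets $x_{h+1}=x_h^++z_h(s_h,a_h)$. Only polynomially many values of $x_h^+$ occur, so this tracker has polynomial size.

Let $\tilde z=x_{H+1}$. Under any policy, $U_h(s_h,q_h,x_h)$ is a supermartingale in the model. This gives the first inequality in (i).

Finally, $\tilde z-z=\sum_h(x_h^+-x_h)$ is a sum of nonnegative terms, each determined by a transition of the new tracker. Round each term down to a multiple of $\alpha/H$, and keep the running sum capped at $M$. The result is $d$. For nonincreasing $R$, replace $z$ by $-z$. ∎

**Lemma A.3.** *Let $\mathrm{KL}(\pi)=\widehat{\mathbb E}_\pi\sum_h\log\big(A\,\pi_h(a_h\mid s_1,a_1,\dots,s_h)\big)\in[0,H\log A]$. The soft policy for $R$ maximizes $\widehat{\mathbb E}_\pi R(\hat u)-\mathrm{KL}(\pi)$. Changing $R$ by at most $c$ changes each $Q_h$ by at most $c$. The policies $\pi_t$ of Algorithm 1 can be computed in polynomial time.*

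*Proof.* The first claim follows by backward induction from the identity
$$\log\frac1A\sum_ae^{Q(a)}=\max_p\sum_ap(a)\big(Q(a)-\log(Ap(a))\big),$$
where the maximum is attained at $p\propto e^Q$. The left side is monotone and $1$-Lipschitz in the sup norm, which gives the second claim.

For the third, each $W_h(s,\cdot)$ is nondecreasing with values in $[0,K]$. Run the recursion of Lemma A.2 with this operator in place of the maximum, on a value grid of spacing $\beta/(10H)$. On that grid, replace the exponential by an increasing rational table of relative error at most $\beta/(100H)$. The recursion stays monotone, and its total error is at most $\beta$. ∎

### A.3 A Cone of Positive Directions

Let $e_1,\dots,e_D$ be the standard basis of $\mathbb R^D$. Write $e=e_D$ and $C=2\Lambda$.

**Lemma A.4.** *There is $\omega\in\mathbb R^D$, with $\|\omega\|_\infty\le C^D$ and $\omega^\top e\ge1$, such that the convex cone $\mathcal C=\{v:\|v\|_1\le C\,\omega^\top v\}$ has the following properties for all $\tau,\tau'\in\Gamma$.*

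*(a) If $u(\tau)>u(\tau')$, then $\phi(\tau)-\phi(\tau')\in\mathcal C$.*

*(b) If $u(\tau)\ge u(\tau')-\eta$ and $k\in\{1,\dots,\Lambda\}$, then $\phi(\tau)-\phi(\tau')+ke\in\mathcal C$.*

*(c) If $\phi(\tau)-\phi(\tau')+\Lambda e\in\mathcal C$, then $u(\tau')\le u(\tau)+\Lambda\eta$.*

*Proof.* Since $\Gamma$ is finite, we can choose $\eta'>\eta$ so that no difference of two scores lies in $(\Lambda\eta,\Lambda\eta']$. Consider all vectors $v=\phi(\tau)-\phi(\tau')+ke$ with $k\in\{0,\dots,\Lambda\}$. Require $\omega^\top v\ge1$, $=0$ or $\le-1$ according to the sign of $u(\tau)-u(\tau')+k\eta'$. A large multiple of $(w,\eta')$ satisfies this system.

A minimal face of this polyhedron contains a point obtained by solving a nonsingular square subsystem and setting the other coordinates to zero. Each row, including its right side, is an integer vector of $\ell_1$ norm at most $C$. Cramer's rule and Hadamard's inequality give $\|\omega\|_\infty\le C^D$.

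Every listed vector of positive sign has $\|v\|_1\le C\le C\omega^\top v$. This proves (a) and (b), and $e$ is one of these vectors. In (c), membership forces $\omega^\top v>0$, so $u(\tau')-u(\tau)<\Lambda\eta'$. The choice of $\eta'$ gives the claim. ∎

The learner does not know $\mathcal C$, but it maintains a basis $b_1,\dots,b_D$ inside it. With $\nu=C^{-D-1}$, the *initial basis* is
$$b_k=\frac\Lambda D(e+\nu e_k)\quad(k<D),\qquad b_D=\frac\Lambda D\Big(e-\nu\sum_{k<D}e_k\Big). \tag{4}$$
Each bracketed vector has $\ell_1$ norm at most $2$ and inner product at least $1/2$ with $\omega$, so it lies in $\mathcal C$. The initial basis has sum $\Lambda e$, and its determinant has absolute value $(\Lambda/D)^DD\nu^{D-1}\ge\nu^D$.

For any basis, write $v=\sum_kc_k(v)b_k$ and define
$$p=\sum_kb_k,\qquad \alpha=\frac1{8D},\qquad \ell_0=\sum_kc_k,\qquad \ell_i=\ell_0+4\alpha c_i\quad(1\le i\le D).$$
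Then $\ell_0(p)=D$, and $\ell_i(p)=D+4\alpha$ for $i\ge1$.

We use two operations with a vector $v\in\mathcal C\setminus\{0\}$. In both, $c=c(v)$ and $j$ is the index of a largest coordinate of $c$.

- **Cut**, allowed if $\ell_i(v)\le0$ for some $i\in\{0,\dots,D\}$. Put $\lambda=1/(4D^2\|c\|_\infty)$. For $k\ne j$, replace $b_k$ by $\rho_kb_k$, where $\rho_k$ is $1-\lambda c_k$ rounded down to a multiple of $1/(100D^4)$. Choose the new $b_j$ so that $p$ is unchanged.
- **Grow**, allowed if $\ell_0(v)\ge\alpha$. Replace $b_j$ by $b_j+v$.

**Lemma A.5.** *Start from (4) and perform allowed operations that keep $\|p\|_1\le C$. Then the basis stays in $\mathcal C$, its bit length stays polynomial in $D$ when growth vectors are integral, and at most $672D^6<J$ operations occur.*

*Proof.* Growing preserves membership in $\mathcal C$. It multiplies the determinant by $1+c_j\ge1+\alpha/D\ge e^{1/(32D^3)}$.

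After a cut, the new $j$th vector is
$$p-\sum_{k\ne j}\rho_kb_k=\lambda v+(1-\lambda c_j)b_j+\sum_{k\ne j}(1-\lambda c_k-\rho_k)b_k\in\mathcal C.$$
Its $j$th coordinate in the old basis is $1$. So the determinant is multiplied by $\prod_{k\ne j}\rho_k$.

Since $\omega$ is positive on $v$ and on every $b_k$, we have $c_j>0$. Let $m=-\min_kc_k$. The condition $\ell_i(v)\le0$ forces $m>0$ and $\ell_0(v)\le m/(2D)$. There are two cases.

- If $m\le Dc_j$, then $\sum_{k\ne j}c_k\le m/(2D)-c_j\le-c_j/2$ and $\|c\|_\infty\le Dc_j$.
- If $m>Dc_j$, then $\sum_{k\ne j}c_k\le(D-2)c_j-m\le-2m/D$ and $\|c\|_\infty=m$.

In both cases $\sum_{k\ne j}c_k\le-\|c\|_\infty/(2D)$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and accounting for the rounding,
$$\sum_{k\ne j}\log\rho_k\ge\frac1{8D^3}-\frac1{16D^3}-\frac1{50D^3}\ge\frac1{32D^3}.$$

At all times $\|b_k\|_1\le C\omega^\top b_k\le C\omega^\top p\le C^{D+2}$. Hence the determinant can grow by a total factor of at most $C^{D(2D+3)}$. Since $D\ge3$, this is at most $C^{3D^2}$, and $\log C\le7D$. The number of operations is therefore at most $32D^3\cdot3D^2\cdot7D=672D^6$. Each cut multiplies the common denominator by at most $100D^4$, which gives the claim on bit length. ∎

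## B The Certification Procedure

The input is a trajectory $\bar\tau$ observed in the current stage and a tracked event $F\subseteq\{\hat u\le\hat u(\bar\tau)\}$. With $K\le\bar K$ the parameter of the current epoch, put
$$\zeta=\frac1{9DJK}\ge\varepsilon_0,\qquad \Delta(\tau)=\phi(\bar\tau)-\phi(\tau)+\Lambda e.$$

We test events that are intersections of a tracked event with one inequality on a score. To test such an event, apply Lemma A.2 to its indicator, with parameters $\zeta$, $\alpha=1/(8D)$ and $M=D+1$. Call the event *heavy* if the returned number is at least $3\zeta$, and *light* otherwise.

A light event has model probability below $3\zeta$ under every policy. To *draw* from a heavy event, play the returned policy until the event occurs. If the model is $\varepsilon_0$-accurate, each attempt succeeds with probability at least $2\zeta-\varepsilon_0\ge\zeta$.

> **Algorithm 3: $\mathsf{Certify}(F,\bar\tau)$.** Take a fresh copy of the basis (4), a pointer $\tau^\circ=\bar\tau$ and a counter $n=0$. Repeat the following round, which ends as soon as the basis changes. Write $z_i(\tau)=\ell_i(\Delta(\tau))$ for $0\le i\le D$.
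>
> 1. If $\ell_i(v)\le0$ for some $i$ and some $v\in\{e,\ p-(\Lambda-1)e\}$, cut with $v$.
> 2. If $F\cap\{z_i\le0\}$ is heavy for some $i$, draw $\tau$ from it and cut with $\Delta(\tau)$. Otherwise let $\tilde z_i\le z_i$ and $d_i$ be the functions returned by these tests. Set $\bar z_i=\tilde z_i+d_i$ and $X_i=F\cap\{\tilde z_i\le0\}$. Define $E_0=F\cap\{\bar z_0>D+\alpha\}$, and $E_i=(F\setminus X_i)\cap\{\bar z_i<D+2\alpha\}$ for $i\ge1$.
> 3. If $E_i\cap\{\hat u\le\hat u(\tau^\circ)\}$ is heavy for some $i\ge1$, draw $\tau$ from it and cut with $\phi(\tau^\circ)-\phi(\tau)+e$.
> 4. If $E_0$ is light, stop. Otherwise find by bisection an integer $x$ such that $E_0\cap\{\hat u\ge x\}$ is heavy and $E_0\cap\{\hat u\ge x+1\}$ is light. Draw $\tau$ from the heavy event.
>    - If $\hat u(\tau)\ge\hat u(\tau^\circ)$, cut with $\phi(\tau)-\phi(\tau^\circ)+e$.
>    - Otherwise grow with $\phi(\tau^\circ)-\phi(\tau)+e$, and set $\tau^\circ\leftarrow\tau$ and $n\leftarrow n+1$.

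In Step 4, $E_0$ is tested as $E_0\cap\{\hat u\ge x\}$ with $x$ below all values of $\hat u$. For large $x$ the test returns zero. Bisection only needs one heavy endpoint and one light endpoint.

**Lemma B.1.** *Algorithm 3 runs for at most $J$ rounds. Each round takes polynomial computation and at most one draw. If the algorithm stops without a violation, then*
$$\max_\pi\ \widehat{\mathbb P}^\pi\big(\tau\in F,\ u(\tau)>u(\bar\tau)+\Lambda\eta\big)\le1/K.$$

*Proof.* **The sets $E_i$.** Suppose that Step 2 makes no cut. By Lemma A.2(i), each $X_i$ has model probability below $3\zeta$ under every policy. By Lemma A.2(ii), $\bar z_i\le z_i$ everywhere, and $\bar z_i\ge\min\{z_i,D+1\}-\alpha$ on $F\setminus X_i$. Therefore, for $i\ge1$,
$$z_0>D+\alpha\ \text{ on }E_0,\qquad z_0\le D+2\alpha\ \text{ on }F\setminus(X_0\cup E_0), \tag{5}$$
$$z_i<D+3\alpha\ \text{ on }E_i,\qquad z_i\ge D+2\alpha\ \text{ on }F\setminus(X_i\cup E_i). \tag{6}$$

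**The operations are allowed.** We argue by induction over the first $J$ rounds, so that $n<J$ at the start of a round. The updates maintain
$$p=\Delta(\tau^\circ)+ne,\qquad \hat u(\tau^\circ)\le\hat u(\bar\tau).$$
In particular, $\|p\|_1\le2H+\Lambda+J\le C$.

Every vector used has the form $\phi(\tau_1)-\phi(\tau_2)+ke$, where $1\le k\le\Lambda$, both trajectories were observed in this stage, and $\hat u(\tau_1)\ge\hat u(\tau_2)$. For Step 1, note that $p-(\Lambda-1)e=\phi(\bar\tau)-\phi(\tau^\circ)+(n+1)e$. By (1) and Lemma A.4(b), all these vectors lie in $\mathcal C\setminus\{0\}$.

The cuts in Steps 1 and 2 are allowed by construction. If Step 1 makes no cut, then for all $i$,
$$0<\ell_i(e)<\frac{D+1}{\Lambda-1}\le\frac\alpha J.$$
For the trajectory $\tau$ drawn in Step 3 or Step 4, let $v=\phi(\tau^\circ)-\phi(\tau)=\Delta(\tau)-p+ne$.

In Step 3, (6) gives $\ell_i(v+e)<-\alpha+(n+1)\alpha/J\le0$, so the cut is allowed. In Step 4, (5) gives $\ell_0(v)>\alpha$. Hence $\ell_0(e-v)<0$ and $\ell_0(e+v)>\alpha$, as the two branches require.

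Every round except the last performs an operation. By Lemma A.5 there are at most $J$ rounds.

**Correctness.** Consider a round that ends by growing or by stopping. Let $I$ be the interval $(\hat u(\tau^\circ_{\rm new}),\hat u(\tau^\circ)]$ in the first case, and $(-\infty,\hat u(\tau^\circ)]$ in the second. Over all such rounds, these intervals cover $(-\infty,\hat u(\bar\tau)]$.

The round has $2(D+1)$ exceptional events:

- the sets $X_0,\dots,X_D$;
- the $D$ light events of Step 3;
- the light event of Step 4, namely $E_0\cap\{\hat u\ge x+1\}$ if the round grows and $E_0$ if it stops.

Take any $\tau\in F$, observed or not, that has $\hat u(\tau)\in I$ and lies outside these events. Then $\tau\notin E_i$ for $i\ge1$. Also $\tau\notin E_0$. In a growing round this is because $\hat u(\tau)>\hat u(\tau^\circ_{\rm new})\ge x$ and $\hat u$ is integer-valued.

By (5) and (6), in the basis with which the round began,
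$$4\alpha\,c_i(\Delta(\tau))=z_i(\tau)-z_0(\tau)\ge0\qquad(1\le i\le D).$$
So $\Delta(\tau)$ is a nonnegative combination of vectors in $\mathcal C$. Lemma A.4(c) gives $u(\tau)\le u(\bar\tau)+\Lambda\eta$.

Under any policy, the exceptional events of all rounds have total model probability at most $6(D+1)J\zeta\le1/K$.

**Computation.** The scores $z_i$ have polynomial bit length by Lemma A.5. Each $E_i$ is built from the tracker of $F$ by one application of Lemma A.2, and each test of $E_i$ uses one more. No tracker built in one round is used in another, so all sizes stay polynomial. ∎

## C Regret Analysis of Algorithm 2

For use in Appendix E, we allow the link to change between batches. In batch $t$ of Epoch$(K,\gamma)$, labels have mean $r_t(\tau)=g_t(u(\tau))$. Here $g_t$ is nondecreasing, is fixed before the batch, and satisfies
$$g_t(x+\Lambda\eta)-g_t(x)\le1/K\quad\text{for all }x. \tag{7}$$
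In Algorithm 2, an epoch with $K\ge2$ starts only after $(K/2)^3$ episodes have been played. So $K\le\bar K$, and (3) implies (7).

Let $f_t$ be defined by (2) with each label replaced by its mean $r_t(\tau)$.

### C.1 Definition and Properties of a Good Event

Let $\mathcal E_{\rm good}$ be the event that all of the following hold.

- **(G1)** The conclusion of Lemma A.1 holds.
- **(G2)** For every completed batch of size $K^2$ and every nondecreasing $f:\mathbb R\to[0,1]$, the batch averages of $r_t$, $f(\hat u)$ and $(f(\hat u)-r_t)_+$ are within $2\iota/K$ of their expectations under $\widehat{\mathbb E}_{\pi_t}$.
- **(G3)** In every epoch and after every completed batch $t$, $\big\|\sum_{s\le t}(\hat f_s-f_s)\big\|_\infty\le\iota$.
- **(G4)** Every draw in Algorithm 3 takes at most $\iota/\zeta$ episodes.

**Lemma C.1.** *$\mathcal E_{\rm good}$ has probability at least $1-\delta$.*

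*Proof.* Step 1 of an epoch uses the ranker only to decide whether to stop. For (G2) and (G3) we may therefore imagine that interrupted batches and epochs are played to the end.

For (G2), condition on the past before a batch. There are at most $(|\Gamma|+1)^2$ distinct events $\{r_t\le y,\ \hat u\ge x\}$. By Hoeffding's inequality, each has frequency within $\iota/K$ of its true probability, except with probability $2e^{-2\iota^2}$. Each of $1-r_t$, $f(\hat u)$ and $(f(\hat u)-r_t)_+$ is an average of indicators of such events. For example,
$$(f(\hat u)-r_t)_+=\int_0^1\mathbf 1\{r_t\le y<f(\hat u)\}\,dy.$$
On (G1), passing to the model adds at most $\varepsilon_0\le\iota/K$.

For (G3), it suffices to check the points $x\in\hat u(\Gamma)$. Indeed, the functions are left-continuous, jump only at these points, and agree above all of them. Given the past and the trajectories of batch $s$, the difference $(\hat f_s-f_s)(x)$ is zero or an average of $K$ independent centred labels. The sum over $s\le t\le K$ is therefore sub-Gaussian with variance proxy $1/4$. It exceeds $\iota$ in absolute value with probability at most $2e^{-2\iota^2}$.

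On (G1), a draw violates (G4) with probability at most $e^{-\iota}$. There are at most $N$ batches, epochs and draws. By the choice of $\iota$, each of the three union bounds costs at most $\delta/5$. ∎

From now on assume that $\mathcal E_{\rm good}$ holds.

### C.2 Analysis of One Epoch

Let $L=17\iota+8\iota H^2\log A$. Let $\bar\pi_t$ be the exact soft policy for $\beta\sum_{s\le t}f_s^\uparrow$. This policy appears only in the analysis.

**Lemma C.2.** *Suppose that the first $t$ batches of an epoch are completed without a violation. Then the following hold for every $s\le t$.*

*(a) Every trajectory $\tau$ observed so far in the stage satisfies $r_s(\tau)\le f_s^\uparrow(\hat u(\tau))+1/K$.*

*(b) $\big\|G_s-\sum_{s'\le s}f_{s'}^\uparrow\big\|_\infty\le2\iota$.*

*(c) The probabilities of any trajectory under $\pi_s$ and $\bar\pi_s$ are within a factor $e^\gamma$ of each other.*

*Moreover,*
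$$\max_\pi\widehat{\mathbb E}_\pi\sum_{s\le t}f_s^\uparrow(\hat u)\le\sum_{s\le t}\widehat{\mathbb E}_{\bar\pi_s}r_s+\frac L\gamma. \tag{8}$$

*Proof.* By (1) and (7), observed trajectories satisfy
$$\hat u(\tau)\le\hat u(\tau')\ \Longrightarrow\ r_s(\tau)\le r_s(\tau')+1/K. \tag{9}$$
Averaging (9) over $\tau'$ in block $k(\hat u(\tau))$ proves (a). If that index is $K+1$, then (a) is trivial.

Let $m_k$ be the average of $r_s$ over block $k$ of batch $s$, with $m_0=0$ and $m_{K+1}=1$. By (9), $m_j\le m_k+1/K$ whenever $j\le k$. Hence $0\le f_s^\uparrow-f_s\le1/K$. With (G3), the sum of the $\hat f_{s'}$ is within $\iota+1$ of the nondecreasing function $\sum_{s'}f_{s'}^\uparrow$. Applying $(\cdot)^\uparrow$ proves (b).

By (b), the payoffs that define $\pi_s$ and $\bar\pi_s$ differ by at most $(2\iota+1)\beta$. Including the computational error, their $Q$-values differ by at most $4\iota\beta$. Their action probabilities are then within a factor $e^{8\iota\beta}=e^{\gamma/H}$, which proves (c).

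To prove (8), take $\tau$ in block $k$ of batch $s$. Then $k(\hat u(\tau))\le k+1$, so $f_s^\uparrow(\hat u(\tau))\le m_{k+1}+1/K$. Also $r_s(\tau)\ge m_{k-1}-1/K$ by (9). Thus
$$\big(f_s^\uparrow(\hat u(\tau))-r_s(\tau)\big)_+\le m_{k+1}-m_{k-1}+2/K,$$
since the right side is nonnegative. Its average over $k$ telescopes to at most $4/K$. By (G2) and (c),
$$\widehat{\mathbb E}_{\bar\pi_s}\big(f_s^\uparrow(\hat u)-r_s\big)\le e\cdot\frac{6\iota}K\le\frac{17\iota}K. \tag{10}$$

Now define
$$\Phi_s=\max_\pi\Big\{\widehat{\mathbb E}_\pi\sum_{s'\le s}f_{s'}^\uparrow(\hat u)-\mathrm{KL}(\pi)/\beta\Big\},$$
so that $\Phi_0=0$. By Lemma A.3 the maximum is attained at $\bar\pi_s$. Therefore $\Phi_s-\Phi_{s-1}\le\widehat{\mathbb E}_{\bar\pi_s}f_s^\uparrow(\hat u)$. Sum over $s$, and use (10) and $\mathrm{KL}(\pi)/\beta\le8\iota H^2(\log A)/\gamma$. This gives (8). ∎

**Lemma C.3.** *Suppose that a whole epoch is completed without a violation, and let $\bar r=\frac1K\sum_{t\le K}r_t$. Then*
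$$\max_\pi\widehat{\mathbb E}_\pi\bar r\le\frac1K\sum_{t\le K}\widehat{\mathbb E}_{\bar\pi_t}r_t+\frac{2L}{\gamma K}.$$

*Proof.* By Lemma C.2(a) and (b), $\bar r(\bar\tau_k)\le(k+2\iota+1)/K$. By (7), every $\tau$ with $u(\tau)\le u(\bar\tau_k)+\Lambda\eta$ then has $\bar r(\tau)\le(k+4\iota)/K$. Lemma B.1 gives, for every $\pi$ and $0\le k<K$,
$$\widehat{\mathbb P}^\pi\big(\bar r-4\iota/K>k/K\big)\le\widehat{\mathbb P}^\pi\big(\psi(\tilde u)>k/K\big)+1/K.$$
If $\bar\tau_k$ does not exist, the probability on the right is $1$ and the inequality is trivial.

Average over $k$. The quantity $\frac1K\sum_{k<K}\mathbf 1\{y>k/K\}$ is at least $y$ for $y\le1$, and at most $y+1/K$ for $y\ge0$. Hence
$$\widehat{\mathbb E}_\pi\bar r\le\widehat{\mathbb E}_\pi\psi(\tilde u)+\frac{4\iota+2}K.$$
By Step 2 of Algorithm 1 and Lemma C.2(b),
$$\widehat{\mathbb E}_\pi\psi(\tilde u)\le\frac1K\max_{\pi'}\widehat{\mathbb E}_{\pi'}\sum_{t\le K}f_t^\uparrow(\hat u)+\frac{2\iota+1}K.$$
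Apply (8) and use $6\iota+3\le L$. ∎

### C.3 Proof of Theorem 3.1

Here $\gamma=1$ and $r_t=r=g\circ u$. Let $\widehat V_\star=\max_\pi\widehat{\mathbb E}_\pi r$ and $\mathrm{gap}(\pi)=\widehat V_\star-\widehat{\mathbb E}_\pi r$. Let $V_h^*$ and $Q_h^*$ be the optimal value functions of the model, defined on histories. Telescoping gives
$$\mathrm{gap}(\pi)=\widehat{\mathbb E}_\pi\sum_h(V_h^*-Q_h^*).$$
The sum is a nonnegative function of the trajectory that does not depend on $\pi$. So Lemma C.2(c) implies
$$\mathrm{gap}(\pi_t)\le e\cdot\mathrm{gap}(\bar\pi_t). \tag{11}$$

Consider an epoch with $K\ge2$, possibly interrupted, that completes $t$ batches without a violation. The preceding epoch of the same stage was completed. By Lemma C.3 and (11), one of its batches used a policy $\pi'$ with $\mathrm{gap}(\pi')\le4eL/K\le11L/K$.

Lemma C.2(a) applies to the $(K/2)^2$ trajectories of that batch. Average it over them, and use (G2) for that batch twice. For every $s\le t$ we get
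$$\widehat{\mathbb E}_{\pi'}f_s^\uparrow(\hat u)\ge\widehat{\mathbb E}_{\pi'}r-\frac{9\iota}K\ge\widehat V_\star-\frac{12L}K.$$
Now (8) gives $\sum_{s\le t}\mathrm{gap}(\bar\pi_s)\le13L$, and (11) gives $\sum_{s\le t}\mathrm{gap}(\pi_s)\le36L$.

These $t$ batches therefore contribute at most $36LK^2$ to the total gap. At most one further batch is started, and it contributes at most $K^2$. By Lemma B.1 and (G4), the calls to $\mathsf{Certify}$ use at most $KJ\iota/\zeta=9DJ^2\iota K^2$ episodes. So the epoch contributes $O(DJ^2\iota K^2)$ in all. The same bound is immediate for $K=1$.

Within a stage, $K$ doubles and stays below $2N^{1/3}$. So a stage contributes $O(DJ^2\iota N^{2/3})$.

A violation yields $v=\phi(\tau)-\phi(\tau')$ with $\ell_0(v)\le0$, and $v\in\mathcal C\setminus\{0\}$ by Lemma A.4(a). The cut in Algorithm 2 is thus allowed, and Lemma A.5 bounds the number of stages by $J$.

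The true regret of an episode exceeds its gap by at most $2\varepsilon_0$. Adding the episodes of Lemma A.1,
$$\mathcal R(N)\le O\big(H^4S^2A\iota/\varepsilon_0^2\big)+2N\varepsilon_0+O\big(DJ^3\iota N^{2/3}\big)=O\big(D^{19}\iota N^{2/3}\big).$$
The running time follows from Lemmas A.1–A.3, A.5 and B.1. ∎

## D Proof of Theorem 3.2

**Part (a).** Draw $a^\circ$ uniformly from $\{0,1\}^H$, and let $w_h(a)=-\mathbf 1\{a\ne a_h^\circ\}$. Then $V_\star=1/2$. The logistic function is at most $e^x$. So any fixed action sequence succeeds, on average over $a^\circ$, with probability at most $((1+e^{-1})/2)^H\le0.7^H$.

Fix the learner's internal randomness. Until its first success it plays a fixed list of action sequences. Let $n=\min\{N,\lfloor1.4^H/4\rfloor\}$. The probability of any success in the first $n$ episodes is at most $n\cdot0.7^H\le1/4$. The expected number of successes in those episodes is therefore at most $n/4$, and the expected regret is at least $n/4$.

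**Part (b).** Let $m=\lceil\frac13\log_2N\rceil$, $K=2^m$ and $H=m+1$. The states are $1,\dots,m+1$ and an absorbing state $\dagger$, and the initial state is $1$. In state $h\le m$:

- action $0$ has score $0$ and leads to $h+1$;
- action $1$ has score $2^{-h}$, and leads to $h+1$ with probability $2^{-2^{-h}}$ and to $\dagger$ otherwise.

Each step in $\dagger$ has score $-1$, and state $m+1$ has score $0$.

Once the learner's randomness is fixed, an episode amounts to choosing $x=\sum_{h\le m}a_h2^{-h}\in\{0,\frac1K,\dots,1-\frac1K\}$. With probability $2^{-x}$ the total score is $x$, and otherwise it is negative.

Let $g_0$ vanish on negative scores and equal $2^x/4$ on the grid, extended as a step function. Every choice then has value $1/4$. For a grid point $j$, let $g_j$ add $1/(8K)$ to $g_0$ at $j$. This link is nondecreasing, because consecutive values of $g_0$ differ by at least $(\log2)/(4K)$. Under $g_j$, each choice other than $j$ costs at least $1/(16K)$. The rankings are the same for all these links.

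Let $N_j$ be the number of episodes that choose $j$, and pick $j$ with $\mathbb E_0N_j\le N/K$. Each such episode contributes at most $\frac{16}3(8K)^{-2}$ to the Kullback–Leibler divergence between the interactions under $g_0$ and $g_j$. Other episodes contribute nothing. The divergence is thus at most $N/(12K^3)\le1/12$.

Pinsker's inequality gives $\mathbb E_jN_j\le N/K+N/4\le3N/4$. The expected regret under $g_j$ is at least $N/(64K)\ge N^{2/3}/128$.

**Part (c).** Use the same MDP with $m=1$. Under the link $\mathbf 1\{x\ge0\}$, the two choices have values $1$ and $2^{-1/2}$. Under $\mathbf 1\{x\ge1/2\}$, they have values $0$ and $2^{-1/2}$. Without labels the observations have the same law in both cases. In one of them the learner errs in at least half of the episodes on average, and each error costs more than $2/7$. ∎

## E Proof of Theorem 3.3

**Lemma E.1.** *Let $\sigma$ be as in Theorem 3.3, and let $\lambda\in(0,1)$. With probability at least $1-\delta$, $\lceil\iota/\lambda^2\rceil$ duels per pair simulate a ranker on $N$ trajectories whose resolution $\eta$ satisfies*
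$$\sigma(x+\Lambda\eta)-\sigma(x)\le4\Lambda\lambda\quad\text{for all }x.$$

*Proof.* Declare $\tau\succ\tau'$ if $\tau$ wins more than a fraction $\frac12+\lambda$ of their duels. By Hoeffding's inequality and a union bound, all these frequencies are within $\lambda$ of their means with probability at least $1-\delta$. On this event Assumption 2.2 holds with
$$\eta=\sup\big\{x\in[0,\ \max u-\min u]:\ \sigma(x)\le\tfrac12+2\lambda\big\}.$$
Since $\sigma(0)=\frac12$ and $\sigma$ is continuous on $(0,\infty)$, we have $\sigma(\eta)\le\frac12+2\lambda$.

By concavity and symmetry, $\sigma$ increases by at most $2\lambda$ over any interval of length at most $\eta$ lying on one side of zero. So it increases by at most $4\lambda$ over any interval of length $\eta$. Add up $\Lambda$ such intervals. ∎

Set $\gamma=\varepsilon/3$ and $K=\bar K=\lceil18L/\varepsilon^2\rceil$. Simulate the ranker with $\lambda=1/(4\Lambda K)$. Run Algorithm 2 with this $\bar K$ and the following changes.

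- Each stage runs the single epoch Epoch$(K,\gamma)$.
- The label of a trajectory in batch $t$ is the outcome of one duel against a fresh trajectory drawn from $\pi_t$.
- When an epoch is completed without a violation, return the uniform mixture $\hat\pi$ of its policies $\pi_1,\dots,\pi_K$.

The mean label in batch $t$ is
$$r_t(\tau)=\mathbb E_{\tau'\sim\mathbb P^{\pi_t}}\,\sigma\big(u(\tau)-u(\tau')\big).$$
This is a nondecreasing function of $u(\tau)$ that is fixed before the batch, and it satisfies (7) by Lemma E.1. Given the trajectories of the batch, the labels are independent. So Lemmas C.1–C.3 apply, and there are again at most $J$ stages.

The total number of episodes is at most
$$O\big(H^4S^2A\iota/\varepsilon_0^2\big)+J\big(2K^3+9DJ^2\iota K^2\big).$$
This is polynomial in $D$, $\iota$ and $1/\varepsilon$. Since $\iota$ is logarithmic in $N$, we can fix a budget $N=\mathrm{poly}(D,1/\varepsilon,\log(1/\delta))$ that exceeds it. The number of duels and the running time are then polynomial too.

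The win rate of a policy $\pi$ against $\hat\pi$ is $\mathbb E_\pi\bar r$. By symmetry, $\mathbb E_{\pi_t}r_t=\frac12$. By Lemma C.2(c), the trajectory laws of $\pi_t$ and $\bar\pi_t$ are within $1-e^{-\gamma}\le\gamma$ in total variation. Lemma C.3 and (G1) now give
$$\max_\pi\mathbb E_\pi\bar r\le\frac12+\gamma+2\varepsilon_0+\frac{2L}{\gamma K}\le\frac12+\varepsilon .$$
The failure probability is at most $2\delta$. Replacing $\delta$ by $\delta/2$ completes the proof. ∎

## References

- [BAC26] A. Ben Yahmed, M. Abeille, C. Calauzènes. On the complexity of preference-based bandits. arXiv:2609.39351, 2026.
- [C+25] V. Cohen-Addad et al. Combinatorial optimization using comparison oracles. arXiv:2511.15142, 2025.
- [CCSZ25] M. Chen, Y. Chen, W. Sun, X. Zhang. Avoiding exp(R) scaling in RLHF through preference-based exploration. arXiv:2502.00666, 2025.
- [CJRX25] F. Chen, Z. Jia, A. Rakhlin, T. Xie. Outcome-based online reinforcement learning: algorithms and fundamental limits. arXiv:2505.20268, 2025.
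- [CPBJ21] N. Chatterji, A. Pacchiano, P. Bartlett, M. Jordan. On the theory of reinforcement learning with once-per-episode feedback. arXiv:2105.14363, 2021.
- [D+15] M. Dudík, K. Hofmann, R. Schapire, A. Slivkins, M. Zoghi. Contextual dueling bandits. COLT, 2015.
- [D+25] Y. Du, A. Winnicki, G. Dalal, S. Mannor, R. Srikant. Reinforcement learning with segment feedback. ICML, 2025.
- [DBG26] D. Dey, S. Bhore, A. Ghosh. Optimal regret for single index bandits. arXiv:2605.09454, 2026.
- [DMV19] S. Dong, T. Ma, B. Van Roy. On the performance of Thompson sampling on logistic bandits. COLT, 2019.
- [EMM21] Y. Efroni, N. Merlis, S. Mannor. Reinforcement learning with trajectory feedback. AAAI, 2021.
- [H+09] N. Halman, D. Klabjan, M. Mostagir, J. Orlin, D. Simchi-Levi. A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand. Mathematics of Operations Research, 2009.
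- [K+21] E. Kaufmann et al. Adaptive reward-free exploration. ALT, 2021.
- [KL03] R. Kleinberg, T. Leighton. The value of knowing a demand curve: bounds on regret for online posted-price auctions. FOCS, 2003.
- [KLMZ17] D. Kane, S. Lovett, S. Moran, J. Zhang. Active classification with comparison queries. FOCS, 2017.
- [KV05] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. Journal of Computer and System Sciences, 2005.
- [L+26] F. Liu, S. Wang, G. Dalal, S. Mannor, Y. Du. Reinforcement learning with segment reward feedback under linear function approximation. arXiv:2610.08271, 2026.
- [M+23] R. Munos et al. Nash learning from human feedback. arXiv:2312.00886, 2023.
- [MZ13] R. Meka, D. Zuckerman. Pseudorandom generators for polynomial threshold functions. SIAM Journal on Computing, 2013.
- [S+24] G. Swamy, C. Dann, R. Kidambi, Z. S. Wu, A. Agarwal. A minimaximalist approach to reinforcement learning from human feedback. ICML, 2024.
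- [SPL23] A. Saha, A. Pacchiano, J. Lee. Dueling RL: reinforcement learning with trajectory preferences. AISTATS, 2023.
- [WLJ23] Y. Wang, Q. Liu, C. Jin. Is RLHF more difficult than standard RL? arXiv:2306.14111, 2023.
- [XBSD18] Y. Xu, S. Balakrishnan, A. Singh, A. Dubrawski. Regression with comparisons: escaping the curse of dimensionality with ordinal information. arXiv:1806.03286, 2018.
- [YL82] B. Yamnitsky, L. Levin. An old linear programming algorithm runs in polynomial time. FOCS, 1982.
- [ZBD10] B. Ziebart, J. A. Bagnell, A. Dey. Modeling interaction via the principle of maximum causal entropy. ICML, 2010.
- [ZUSL23] W. Zhan, M. Uehara, W. Sun, J. D. Lee. Provable reward-agnostic preference-based reinforcement learning. arXiv:2305.18505, 2023.
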